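# Strategy-proof multivariate density estimators are linear

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call an estimator strategy-proof if no sampled individual can, by misreporting her location, increase the estimated probability of a nearly spherical ellipsoid centered at her true location. We prove that on $\mathbb R^d$, $d\ge2$, this property alone forces the estimator to be a fixed weighted average of terms that depend on one observation each. If the estimator is also anonymous and translation equivariant, it is a kernel estimator whose kernel and bandwidth do not depend on the data. For anonymous estimators, linearity still holds almost everywhere if truthful reporting is only required to be a Bayesian equilibrium under each density in a small nonparametric family. On the line, the anonymous, translation equivariant, strategy-proof estimators are the sums of symmetric unimodal kernels centered at the order statistics. None of these estimators can adapt to unknown smoothness.

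**Key Words:** Density Estimation, Strategy-Proofness, Kernel Estimator, Random Dictatorship, Shapley Value.

## 1 Introduction

Game theory usually justifies a procedure by axioms, and statistics by its risk. García-Jurado, Méndez-Naya and Sánchez-Sellero (2004) brought the first method to density estimation. They associated a cooperative game with a sample, identified its Shapley value as a binned kernel estimator, and characterized it by efficiency and fairness. Their axioms already contain a bandwidth, and they prescribe how each observation is to be spread over its window. The choice of bandwidth is left to a second stage. It remains to ask whether some game-theoretical principle leads to the method of Rosenblatt (1956) and Parzen (1962) without presupposing a window, and whether that principle allows a second stage.

We answer both questions by taking the sampled individuals as the players. Suppose that a resource will be distributed according to the estimated density, and that everyone wants it close to her own location. We require that nobody can gain by reporting a false location. Our main result is that, on $\mathbb R^d$ with $d\ge2$, and with closeness measured by ellipsoids that may be arbitrarily close to balls, this requirement forces the estimator to be linear. No continuity, symmetry or locality is assumed. With anonymity and equivariance under isometries, one obtains exactly the mixtures of unbinned Shapley estimators over a fixed distribution of bandwidths. Thus a monotonicity property implies additivity, as in Young's (1985) characterization of the Shapley value.

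The closest earlier results belong to social choice. Our notion of strategy-proofness is that of Gibbard (1977), who treated finitely many alternatives and unrestricted preferences. In several dimensions, Border and Jordan (1983) and Zhou (1991) proved dictatorship theorems for deterministic rules, and the former showed that nonseparable quadratic preferences rule out medians. Dutta, Peters and Sen (2002) proved that a unanimous random rule which is strategy-proof for all strictly convex single-peaked preferences is a random dictatorship. For the line, see Moulin (1980), Ehlers, Peters and Storcken (2002) and Massó and Moreno de Barreda (2011).

These spatial characterizations assume that the rule is deterministic or unanimous. A density estimator is neither, because it never returns a point mass. We drop both assumptions and use an arbitrarily thin set of quadratic preferences. On the other hand, our rules see only locations, as estimators do, whereas the rules of Dutta, Peters and Sen may see entire preferences. In statistics, truthfulness has been studied for regression (Dekel, Fischer and Procaccia (2010)) and for the estimation of a mean (Caragiannis, Procaccia and Shah (2016)).

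Section 2 presents the model and the main tool, which says that strategy-proofness makes the Fourier transform of the estimate a band-limited function of each observation. Section 3 contains the multivariate characterizations, and section 4 the univariate one. Section 5 derives their statistical cost.

## 2 Density estimation as a strategic problem

An *estimator* assigns to every sample $\mathbf x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$ a probability measure $T_{\mathbf x}$ on $\mathbb R^d$, with $\mathbf x\mapsto T_{\mathbf x}(S)$ Borel measurable for every Borel set $S$. It is a *density estimator* if every $T_{\mathbf x}$ has a density $\hat f_{\mathbf x}$. An estimator with $m=1$ will be called a *smoother* and written $y\mapsto K_y$.

The *kernel estimator* with kernel $k$, a fixed density which includes the bandwidth, is
$$\hat f_{\mathbf x}(z)=\frac1m\sum_{j=1}^m k(z-x_j).$$
If $k$ is uniform on the centered ball of radius $h$, we call it the *Shapley estimator* with bandwidth $h$. For $d=1$ this is the limit of the estimator of García-Jurado et al (2004) as the bins shrink.

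Fix any $\varepsilon>0$. A *neighborhood* of $y$ will mean a closed ellipsoid of any size, centered at $y$, whose longest axis is less than $1+\varepsilon$ times its shortest. On the line, neighborhoods are centered intervals. We write $(y,\mathbf x_{-j})$ for the sample in which $y$ replaces $x_j$.

**SP (Strategy-Proofness).** For all $\mathbf x$, all $j$, all $y\in\mathbb R^d$ and every neighborhood $E$ of $x_j$,
$$T_{\mathbf x}(E)\ge T_{(y,\mathbf x_{-j})}(E).$$

Three comments are in order.

1. SP also has a meaning without incentives: moving an observation to a point never lowers the estimated probability of a neighborhood of that point.

2. Anderson's (1955) inequality states that, if $k$ is an even density with convex upper level sets and $E$ is a convex set symmetric about $0$, then $\int_{E+\tau v}k$ is nonincreasing in $\tau\ge0$ for every $v$. So the kernel estimators with such kernels satisfy SP.

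3. Balls alone would not suffice for our results. Let $m=3$, let $k$ be radial and nonincreasing, and let $c(\mathbf x)$ be the coordinatewise median. A false report cannot move any coordinate of $c(\mathbf x)$ closer to that of $x_j$. Hence the nonlinear estimator $k(z-c(\mathbf x))$ satisfies the inequality in SP for all balls. See Barak (2026) for randomized medians under exactly Euclidean preferences.

We write $\tilde\mu(\xi)=\int e^{i\xi\cdot z}\mu(dz)$ for Fourier transforms. The *spectrum* of a bounded function is the support of its distributional Fourier transform. If a bounded continuous function $G$ has spectrum in a compact set, then $G=\chi*G$ for every Schwartz function $\chi$ with $\tilde\chi=1$ near that set. For a positive definite matrix $A$, let $u_A(w)=\exp(-w\cdot Aw)$.

**Lemma 1** *A tempered distribution $\Lambda$ that annihilates $u_A$ for all $A$ in a nonempty open set of positive definite matrices is odd.*

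**Proof.** Fix $A$ in the set. Differentiating with respect to its entries gives $\langle\Lambda,p\,u_A\rangle=0$ for every even polynomial $p$. The Fourier transform of $u_A\Lambda$ is entire, and these identities say that its Taylor coefficients of even order vanish. Hence $u_A\Lambda$ is odd, and so is $\Lambda$. □

The next lemma is the heart of the paper. Its first step is the usual envelope argument (Milgrom and Segal (2002)). Its second step uses the second dimension and the nonnegativity of the estimate.

**Lemma 2** *Let $d\ge2$ and let $K$ be a smoother satisfying SP. For each $\xi\ne0$ there is a smooth function $g_\xi:\mathbb R\to[-1,1]$, with spectrum in $[-1,1]$, such that*
$$\tilde K_y(\xi)=e^{i\xi\cdot y}\big(g_\xi(\xi\cdot y)+i\,g_\xi'(\xi\cdot y)\big)\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$
*Moreover, $g_\xi(t)$ is jointly continuous in $(\xi,t)$.*

**Proof.** Let $\nu_y$ be the law of $Z-y$ when $Z$ has law $K_y$, and put $a(\xi,y)=\tilde\nu_y(\xi)$.

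*Step 1: the envelope identity.* The matrices $A$ for which the ellipsoids $\{w\cdot Aw\le r\}$ are neighborhoods of $0$ form a nonempty open set. Take $u=u_A$ for such an $A$. Integrating SP over the upper level sets of $u$ gives
$$W(y):=\int u\,d\nu_y=\max_{y'}\int u(z-y)\,K_{y'}(dz).$$
So $W$ is Lipschitz. The smooth function $p\mapsto\int u(z-p)K_y(dz)$ lies below $W$ and touches it at $y$. Therefore, for every vector $v$,
$$\partial_vW(y)=-\int\partial_vu\,d\nu_y\quad\text{whenever the left side exists.}\tag{2}$$

Integrate (2) along the segment from $y$ to $y+v$. It follows that the real tempered distribution
$$\Lambda=\nu_{y+v}-\nu_y-\partial_v\int_0^1\nu_{y+\tau v}\,d\tau$$
annihilates all these $u_A$. Here $\partial_v$ is the distributional derivative of the averaged measure. By Lemma 1, $\Lambda$ is odd, so its Fourier transform, which is continuous, has real part zero. This means that, for all $\xi,y,v$,
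$$\operatorname{Re}a(\xi,y+v)-\operatorname{Re}a(\xi,y)=(\xi\cdot v)\int_0^1\operatorname{Im}a(\xi,y+\tau v)\,d\tau.\tag{3}$$

Consequently, for $\xi\neq0$, we have $\operatorname{Re}a(\xi,y)=g_\xi(\xi\cdot y)$ for a 1-Lipschitz function $g_\xi$ bounded by $1$. Given $\xi_0\ne0$ and $t_0$, choose $y$ with $\xi_0\cdot y=t_0$. Then
$$|g_\xi(t)-g_{\xi_0}(t_0)|\le|t-\xi\cdot y|+|a(\xi,y)-a(\xi_0,y)|,$$
which proves joint continuity.

*Step 2: the spectrum.* We send the observation to infinity in a direction orthogonal to the frequency. Fix orthonormal vectors $\theta,v$ and a number $B>0$. For $L>0$, draw $b$ uniformly from $[0,B]$, and then draw $w$ from $\nu_{Lv+b\theta}$. Let $\mu_L$ be the law of
$$(\zeta,\alpha)=(\theta\cdot w,\ v\cdot w/L).$$

Take $\lambda\ne0$ and $s\in\mathbb R$, and put $\xi=\lambda\theta+(s/L)v$. Then $\xi\cdot(Lv+b\theta)=s+\lambda b$. Using (3) for the imaginary part,
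$$\tilde\mu_L(\lambda,s)=\frac1B\int_0^Ba(\xi,Lv+b\theta)\,db=\frac1B\int_0^Bg_\xi(s+\lambda b)\,db+i\,\frac{g_\xi(s+\lambda B)-g_\xi(s)}{\lambda B}.$$
As $L\to\infty$, this converges boundedly to $R+i\,\partial_sR$, where
$$R(\lambda,s)=\frac1B\int_0^Bg_{\lambda\theta}(s+\lambda b)\,db.$$

Along a subsequence, $\mu_L$ converges vaguely, and hence as tempered distributions, to a finite measure $\mu\ge0$. Thus $\tilde\mu=R+i\,\partial_sR$ almost everywhere and, by continuity, wherever $\lambda\ne0$.

Let $\mu^e$ and $\mu^o$ be the even and odd parts of $\mu$ under $(\zeta,\alpha)\mapsto(-\zeta,-\alpha)$. Their transforms are $R$ and $i\,\partial_sR$. Hence $\mu^o=-\alpha\mu^e$, that is,
$$\mu=(1-\alpha)\,\mu^e.$$
Both $\mu$ and $\mu^e$ are nonnegative, so $\mu^e$ vanishes on $\{\alpha>1\}$. Being even, it is concentrated on $\{|\alpha|\le1\}$. Therefore $R(\lambda,\cdot)$ has spectrum in $[-1,1]$.

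As $B\to0$, $R(\lambda,\cdot)$ converges uniformly to $g_{\lambda\theta}$, which therefore also has spectrum in $[-1,1]$. In particular, $g_\xi=\chi*g_\xi$ for one Schwartz function $\chi$ and all $\xi\ne0$. So $g_\xi$ is smooth, and $g_\xi'(t)=(\chi'*g_\xi)(t)$ is jointly continuous.

*Step 3: the imaginary part.* For $u$ as in Step 1, Fourier inversion gives
$$W(y)=(2\pi)^{-d}\int\tilde u(\xi)\,g_\xi(\xi\cdot y)\,d\xi.$$
So $W$ is differentiable everywhere, and (2) holds at every $y$. In terms of transforms, (2) reads
$$\int\tilde u(\xi)\,(\xi\cdot v)\big(g_\xi'(\xi\cdot y)-\operatorname{Im}a(\xi,y)\big)\,d\xi=0.$$
The functions $\tilde u$ are multiples of Gaussians whose matrices fill an open set. By Lemma 1, the factor multiplying $\tilde u$ is odd in $\xi$. It is also even, because $g_{-\xi}(-t)=g_\xi(t)$ and $\operatorname{Im}a$ is odd in $\xi$. Since it is continuous for $\xi\ne0$, it vanishes there. As $v$ is arbitrary, (1) follows. □

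By (1) and Lévy's continuity theorem, such a smoother is weakly continuous in $y$.

## 3 An axiomatic characterization of kernel estimators

Throughout this section $d\ge2$. Fix $\xi\ne0$ and a real Schwartz function $\chi$ on $\mathbb R^d$ with $\tilde\chi=1$ near the closed ball of radius $2|\xi|$. The function $G(y)=\tilde K_y(\xi)$ in (1) has spectrum in that ball, and
$$\nabla G(y)=i\xi\,e^{i\xi\cdot y}(g_\xi+g_\xi'')(\xi\cdot y).$$
Hence, for every $y$,
$$G(y)=(\chi*G)(y),\qquad \operatorname{Re}\big(e^{-i\xi\cdot y}(\nabla\chi*G)(y)\big)=0.\tag{4}$$

**Lemma 3** *Let $F$ be a bounded Borel function on $(\mathbb R^d)^m$ that satisfies (4) in each variable $x_j$, at every $\mathbf x$. Then $F(\mathbf x)=\sum_jF_j(x_j)$ for some bounded smooth functions $F_j$. If the hypothesis holds at almost every $\mathbf x$, so does the conclusion.*

**Proof.** Applying the first identity in each variable in turn shows that $F$ equals the smooth function $F^*=\chi^{\otimes m}*F$, everywhere or almost everywhere according to the case. In both cases, the second identity and continuity give
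$$\operatorname{Re}\big(e^{-i\xi\cdot x_j}\nabla_{x_j}F^*\big)=0\quad\text{everywhere, for each }j.$$

Let $j\ne l$, and let $H$ be the second derivative of $F^*$ with respect to one coordinate of $x_j$ and one of $x_l$. Differentiating the last identity shows that both $e^{-i\xi\cdot x_j}H$ and $e^{-i\xi\cdot x_l}H$ are purely imaginary. Thus $H=0$ wherever $\xi\cdot(x_j-x_l)\notin\pi\mathbb Z$. That set is dense, so $H=0$ everywhere, and $F^*$ has the stated form. □

**Theorem 1** *Let $d\ge2$. An estimator $T$ satisfies SP if and only if there are constants $w_j\ge0$ with $\sum_jw_j=1$, and smoothers $K^j$ satisfying SP, such that*
$$T_{\mathbf x}=\sum_{j=1}^mw_jK^j_{x_j}\qquad\text{for every }\mathbf x.\tag{5}$$

**Proof.** Sufficiency is immediate. Conversely, let $T$ satisfy SP. Fixing all observations but one gives a smoother satisfying SP. So Lemmas 2 and 3 apply to $F(\mathbf x)=\tilde T_{\mathbf x}(\xi)$, for every $\xi\ne0$. By uniqueness of Fourier transforms,
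$$T_{\mathbf x}=\sum_jT^j_{x_j},\qquad T^j_y=T_{(y,\mathbf 0_{-j})}-\Big(1-\frac1m\Big)T_{\mathbf 0}.$$

It remains to make the summands nonnegative. The finite signed measures form an order complete vector lattice, and $T^j_y\ge-T_{\mathbf 0}$. So $\mu_j=\inf_yT^j_y$ exists. Taking infima one variable at a time in $\sum_jT^j_{x_j}\ge0$ gives $\mu:=\sum_j\mu_j\ge0$.

The measure $T^j_y-\mu_j+\mu/m$ is nonnegative, and its mass $w_j$ does not depend on $y$. Write it as $w_jK^j_y$, taking $K^j$ constant if $w_j=0$. Then (5) holds, and $K^j$ inherits SP from $T$. □

If $T$ is unanimous, so that $T_{(y,\dots,y)}$ is the point mass at $y$, then (5) is a random dictatorship. Theorem 1 describes what replaces random dictatorship when unanimity is dropped. We now add some familiar properties.

**AN (Anonymity).** Permuting the observations does not change $T_{\mathbf x}$.

**TE (Translation Equivariance).** Translating all the observations by a vector translates $T_{\mathbf x}$ by that vector.

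**OE (Orthogonal Equivariance).** Applying an orthogonal map to all the observations transforms $T_{\mathbf x}$ by that map.

**LO (Locality).** For some $h>0$, every $T_{\mathbf x}$ is concentrated on the points within distance $h$ of the sample.

The unbinned form of the game of García-Jurado et al (2004) gives to a set $S$ the proportion $v(S)$ of observations within distance $h$ of $S$. Its core consists of the probability measures bounded above by $v$. Every selection from that core satisfies LO.

**Theorem 2** *Let $d\ge2$ and let $T$ be a density estimator.*

*(a) $T$ satisfies SP, AN and TE if and only if it is a kernel estimator whose kernel satisfies $\int_Ek\ge\int_{E+y}k$ for every $y$ and every neighborhood $E$ of $0$.*

*(b) $T$ satisfies SP, AN, TE and OE if and only if it is a mixture of Shapley estimators over a distribution of bandwidths that does not depend on the sample.*

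*(c) SP and LO imply TE.*

**Proof.** (a) Under AN, averaging (5) over permutations gives $T_{\mathbf x}=\frac1m\sum_jK_{x_j}$, where $K_y=T_{(y,\dots,y)}$. By TE, $K_y$ has density $k(\cdot-y)$ for a fixed $k$. For a kernel estimator, SP is exactly the stated inequality.

(b) Sufficiency follows from Anderson's inequality. Conversely, by (a) and OE the kernel has the form $k(z)=k_0(|z|)$. Take $0\le\psi\in C_c^\infty(0,\infty)$ and put
$$u(z)=\int_{|z|}^\infty r^{1-d}\psi(r)\,dr.$$
The upper level sets of $u$ are balls, so $k*u$ is maximal at $0$. Hence $\int k\,\Delta u\le0$. Since $\Delta u(z)=-|z|^{1-d}\psi'(|z|)$, this says that $\int k_0\psi'\ge0$. Thus $k_0$ has a nonincreasing version, and $k$ is a mixture of uniform densities on centered balls.

(c) Let $K=K^j$ in (5), with $w_j>0$. Applying LO to $(y,\dots,y)$ shows that $K_y$ is concentrated within distance $h$ of $y$. In the notation of Lemma 2, $a(\cdot,y)$ is therefore $h$-Lipschitz. Given $\xi\neq0$, take a unit vector $v\perp\xi$ and $y=Lv$. Then
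$$|g_{\xi+(s/L)v}(s)-g_\xi(0)|\le h|s|/L.$$
Letting $L\to\infty$ shows that $g_\xi$ is constant. By (1), $K_y$ is the translate of $K_0$ by $y$. □

SP protects against an individual who knows all the other observations. In a survey, she is more likely to know only the population. For an anonymous estimator and a density $f$, define the smoother
$$K^f_y=\int T_{(y,x_2,\dots,x_m)}\,f(x_2)\cdots f(x_m)\,dx_2\cdots dx_m.$$

**BSP (Bayesian Strategy-Proofness for a family $\mathcal P$).** For every $f\in\mathcal P$, the smoother $K^f$ satisfies SP.

This is ordinal Bayesian incentive compatibility, which Majumdar and Sen (2004) studied for finitely many alternatives. Call a family $\mathcal P$ of densities *rich* if it has a member $f_0$ with the following property: for each $\varphi\in C_c^\infty(\mathbb R^d)$ with $\int\varphi=0$, we have $f_0+t\varphi\in\mathcal P$ for all small $|t|$. The densities in an arbitrarily small Hölder or Sobolev ball around a normal density form a rich family.

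**Theorem 3** *Let $d\ge2$. If $T$ satisfies AN, and BSP for a rich family, then there is a smoother $K$ satisfying SP such that $T_{\mathbf x}=\frac1m\sum_jK_{x_j}$ for almost every $\mathbf x$.*

**Proof.** We may assume $m\ge2$. We use the polarization argument behind the completeness of order statistics (Halmos (1946)). Fix $\xi\ne0$ and put $F(\mathbf x)=\tilde T_{\mathbf x}(\xi)$. The bounded Borel functions satisfying (4) form a real vector space $\mathcal G$, closed under uniform limits. For real $\psi_2,\dots,\psi_m\in L^1$, let
$$P(\psi_2,\dots,\psi_m)(y)=\int F(y,x_2,\dots,x_m)\prod_{j\ge2}\psi_j(x_j)\,dx_j.$$
The map $P$ is bounded, symmetric and multilinear. By BSP and Lemma 2, $P(f,\dots,f)\in\mathcal G$ for $f\in\mathcal P$.

Along $f=f_0+t\varphi$ this expression is a polynomial in $t$, so it lies in $\mathcal G$ for all $t$. The multiples of the functions $f_0+\varphi$ are dense in $L^1$. Hence $P(\psi,\dots,\psi)\in\mathcal G$ for every real $\psi\in L^1$, and by polarization all values of $P$ lie in $\mathcal G$.

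A bounded function orthogonal to all products $\prod_j\psi_j$ vanishes almost everywhere. So $F$ satisfies (4) in the first variable at almost every $\mathbf x$, and by AN in every variable. By Lemma 3, $F$ is almost everywhere a sum of functions of one observation each. Integrating against $f_0$ identifies this sum. Doing so for a countable dense set of $\xi$, we obtain
$$T_{\mathbf x}=\frac1m\sum_jK_{x_j}\ \text{ for almost every }\mathbf x,\qquad K_y:=mK^{f_0}_y-(m-1)\int K^{f_0}_{y'}f_0(y')\,dy'.$$

The signed measures $K_y$ have mass one, satisfy the inequalities in SP, and are weakly continuous in $y$. By continuity, $\sum_jK_{x_j}\ge0$ for every $\mathbf x$. Taking $\mathbf x=(y,\dots,y)$ gives $K_y\ge0$. □

So $T$ is an estimator of the delta sequence type of Walter and Blum (1979).

As an application, take any density $k$ and any bandwidth selector $h(\mathbf x)>0$ that is invariant under permutations and translations. Suppose that the resulting estimator satisfies BSP for a rich family. Its version in Theorem 3 is weakly continuous, and therefore inherits TE. The empirical characteristic function is nonzero on a dense set, so dividing by it gives $\tilde k(h(\mathbf x)\xi)=\tilde K_0(\xi)$ for all $\xi$ and almost every $\mathbf x$. Thus $h$ is constant almost everywhere. For $d\ge2$, every other such selector can be manipulated, even by someone who does not see the other data.

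## 4 The univariate case

On the line, order statistics provide further strategy-proof estimators. Under AN and TE they are the only additional ingredient. Write $x_{(1)}\le\dots\le x_{(m)}$ for the ordered sample.

**Theorem 4** *Let $d=1$. A density estimator satisfies SP, AN and TE if and only if there are even functions $k_1,\dots,k_m\ge0$, nonincreasing on $(0,\infty)$ and with $\sum_l\int k_l=1$, such that every $T_{\mathbf x}$ has density*
$$\hat f_{\mathbf x}(z)=\sum_{l=1}^mk_l(z-x_{(l)}).\tag{6}$$

**Proof.** A false report by $j$ cannot decrease $|x_{(l)}-x_j|$, where $x_j$ is her true location. So (6) satisfies SP by Anderson's inequality. It clearly satisfies AN and TE.

Conversely, assume the three properties. Regard $\mathcal T=d\mathbf x\,T_{\mathbf x}(dz)$ as a locally integrable function on $\mathbb R^m\times\mathbb R$. Let $G_j=\partial_j\mathcal T$ be its distributional derivative in $x_j$, and let $\sigma_j(\mathbf x,z)=(\mathbf x,2x_j-z)$.

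Let $\mathcal U$ be the set of even functions in $C_c^\infty(\mathbb R)$ that are nonincreasing on $[0,\infty)$. Every even test function is a difference of two members of $\mathcal U$. Hence these members and their derivatives span $C_c^\infty(\mathbb R)$.

*Step 1: the effect of one observation.* Fix $\mathbf x_{-j}$ and $u\in\mathcal U$. Put $K_y=T_{(y,\mathbf x_{-j})}$ and $W(y)=\int u(z-y)K_y(dz)$. As in Lemma 2, $W$ is Lipschitz and satisfies (2). Also,
$$W(y\pm\eta)\ge\int u(z-y\mp\eta)\,K_y(dz).$$
Add these two inequalities, subtract $2W(y)$, divide by $\eta^2$ and let $\eta\to0$. This gives $W''\ge\int u''(z-y)K_y(dz)$ in the sense of distributions. For $0\le\rho\in C_c^\infty(\mathbb R^m)$, identity (2) and this inequality become
$$\langle G_j,\rho(\mathbf x)u(z-x_j)\rangle=0,\qquad\langle G_j,\rho(\mathbf x)u'(z-x_j)\rangle\le0.$$

The first relation shows that $G_j$ is odd under $\sigma_j$. In the second, take $u(w)=\int_{|w|}^\infty\psi$, with $0\le\psi\in C_c^\infty(0,\infty)$. By oddness, $\langle G_j,\rho(\mathbf x)\psi(z-x_j)\rangle\ge0$. So $G_j$ is a nonnegative measure on $\{z>x_j\}$.

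Let $Q\subset\mathbb R^m$ be compact. Choose $\rho$ equal to $1$ on $Q$, and $M$ larger than $|x_j|$ on the support of $\rho$. For test functions $0\le\psi\le1$ supported in $(M,\infty)$, we have $\langle G_j,\rho(\mathbf x)\psi(z)\rangle\le\|\partial_j\rho\|_1$. Therefore
$$G_j\big(Q\times(M,\infty)\big)<\infty.\tag{7}$$

*Step 2: distinct observations do not interact.* For $l\ne j$, the distribution $H=\partial_lG_j=\partial_jG_l$ is odd under both $\sigma_j$ and $\sigma_l$. So it is invariant under $(\mathbf x,z)\mapsto(\mathbf x,z+2(x_l-x_j))$.

Let $\varphi$ be a test function supported in $Q\times\mathbb R$, where $Q\subset\{x_l>x_j\}$ is compact. Let
$$\varphi_n(\mathbf x,z)=\varphi\big(\mathbf x,\,z-2n(x_l-x_j)\big),$$
and let $S_n$ be its support. For large $n$ we have $S_n\subset Q\times(M,\infty)$, and
$$|\langle H,\varphi\rangle|=|\langle H,\varphi_n\rangle|=|\langle G_j,\partial_l\varphi_n\rangle|\le Cn\,G_j(S_n).$$
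Since $x_l-x_j$ is bounded away from zero on $Q$, the sets $S_n$ have bounded overlap. By (7), the numbers $G_j(S_n)$ are summable, so $\liminf_n nG_j(S_n)=0$. Hence $H=0$ on $\{x_l>x_j\}$, and by symmetry on $\{x_l\ne x_j\}$.

*Step 3: the formula almost everywhere.* We work on $D\times\mathbb R$, where $D=\{x_1<\dots<x_m\}$. TE gives
$$\partial_z\mathcal T=-\sum_lG_l.\tag{8}$$
By Step 2, $\partial_lG_j=0$ for $l\ne j$. Differentiating (8) in $x_j$ then gives $(\partial_j+\partial_z)G_j=0$. As $D$ is connected, $G_j=\gamma_j(z-x_j)$ for a distribution $\gamma_j$ on $\mathbb R$. By Step 1, $\gamma_j$ is odd, is a nonnegative measure on $(0,\infty)$, and has finite mass on $(1,\infty)$.

Let $k_j$ be the primitive of $-\gamma_j$ that equals $\gamma_j((w,\infty))$ at $w>0$. It is an even distribution. By (8), $\mathcal T-\sum_jk_j(z-x_j)$ does not depend on $z$. Testing it against $\rho(\mathbf x)\psi(z-n)$ and letting $n\to\infty$ shows that it is zero.

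Near a point of $D\times\mathbb R$ with $z=x_j$, both $\mathcal T$ and the other summands are locally integrable functions. So $k_j$ is an integrable function near $0$ as well. Thus the $k_j$ have the stated properties and, by AN, (6) holds for almost every $\mathbf x$.

*Step 4: the formula everywhere.* The right side of (6) is continuous in $\mathbf x$ in total variation. Suppose that a smoother $K$ satisfies SP and agrees, for almost every $y$, with a smoother $K^*$ that is continuous in total variation. We claim that $K=K^*$.

For $u\in\mathcal U$, the Lipschitz function $W$ equals $\int u(z-y)K^*_y(dz)$ everywhere, by continuity. Its derivative agrees almost everywhere with the continuous function $-\int u'(z-y)K^*_y(dz)$. Hence $W$ is continuously differentiable, and (2) holds everywhere. So $K_y$ and $K^*_y$ give the same integrals to all the functions $u(\cdot-y)$ and $u'(\cdot-y)$, which proves the claim.

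Applying the claim successively to $x_1,\dots,x_m$, with Fubini's theorem at each stage, extends (6) to every sample. □

## 5 Statistical properties of strategy-proof estimators

Let $f_0$ be the standard normal density on $\mathbb R^d$. For $s>0$, let $\Sigma_s$ be the set of densities $f$ such that $f-f_0$ is supported in the unit ball and has Hölder norm of order $s$ at most $1$. Write
$$MISE(f)=E_f\int(\hat f_{\mathbf X}-f)^2.$$
The minimax rate over $\Sigma_s$ is $m^{-2s/(2s+d)}$. A single kernel estimator with a data-driven bandwidth attains it for all $s\in(0,2]$ (Goldenshluger and Lepski (2011)). The next result shows that the estimators characterized above cannot do so. Given those characterizations, its proof is a bias and variance argument of a classical kind.

**Theorem 5** *Let $T$ be a density estimator, and assume one of the following:*

*(i) $d\ge2$ and $T$ satisfies SP;*

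*(ii) $d\ge2$ and $T$ satisfies AN, and BSP for a rich family;*

*(iii) $d=1$ and $T$ satisfies SP, AN and TE.*

*Then for every $s>0$ there is $c>0$, depending only on $d$ and $s$, such that*
$$\sup_{f\in\Sigma_s}MISE(f)\ \ge\ c\,\big(1+m\,MISE(f_0)\big)^{-2s/d}.\tag{9}$$

**Proof.** All constants below depend only on $d$ and $s$. We may assume that $r=MISE(f_0)$ is finite. Fix a nonzero smooth real function $b$ supported in the unit ball. For $|\xi|\ge1$, put
$$\beta(z)=b(z)\cos(\xi\cdot z),\qquad\varphi(z)=|\xi|^{-2}\,\xi\cdot\nabla\big(b(z)\sin(\xi\cdot z)\big),\qquad f_t=f_0+t\varphi.$$
Then $\int\varphi=0$ and $\varphi=\beta+O(1/|\xi|)$. There are constants $t_0,c_0>0$ such that $f_t\ge f_0/2$ for $|t|\le t_0$, and $f_t\in\Sigma_s$ for $|t|\le c_0|\xi|^{-s}$. Define
$$S_\xi=\int\beta\,dT_{\mathbf X},\qquad M_\xi(t)=E_{f_t}S_\xi.$$

We first show that $|M_\xi''|\le C$ on $[-t_0,t_0]$. In cases (i) and (ii), $M_\xi$ is affine, by Theorems 1 and 3. In case (iii), Theorem 4 gives
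$$M_\xi(t)=\sum_lE\,(k_l*\beta)\big(q_t(U_{(l)})\big),$$
where $q_t$ is the quantile function of $f_t$ and the $U_{(l)}$ are uniform order statistics. Put $\Phi(z)=b(z)\sin(\xi z)/\xi$, so that $\partial_tq_t=-(\Phi/f_t)(q_t)$. On $[-1,1]$ we have $\Phi=O(1/|\xi|)$, $\Phi'=O(1)$ and $f_t'=O(|\xi|)$, and $f_t$ is bounded below. Hence $\partial_tq_t$ and $\partial_t^2q_t$ are $O(1/|\xi|)$. The first two derivatives of $k_l*\beta$ are bounded by $C|\xi|\int k_l$ and $C\xi^2\int k_l$. The bound on $M_\xi''$ follows from the chain rule and $\sum_l\int k_l=1$.

Next, $M_\xi'(0)$ is the covariance under $f_0$ of $S_\xi$ and $\sum_j(\varphi/f_0)(X_j)$. So $M_\xi'(0)^2\le Cm\operatorname{Var}_{f_0}S_\xi$. Plancherel's theorem now gives
$$\int_{|\xi|\ge1}M_\xi'(0)^2\,d\xi\le Cm\,E_{f_0}\int b^2(\hat f_{\mathbf X}-f_0)^2\le C'mr.$$

Let $\kappa=\frac12\int b^2$ and $N=C_1(1+mr)^{1/d}$. Note that $\int\beta\varphi\to\kappa$ as $|\xi|\to\infty$. If $C_1$ is large enough, there is therefore a $\xi$ with $N\le|\xi|\le2N$ such that
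$$|M_\xi'(0)|\le\kappa/4,\qquad\int\beta\varphi\ge3\kappa/4.$$
For this $\xi$, the function $e(t)=\int\beta f_t-M_\xi(t)$ satisfies $e'(0)\ge\kappa/2$ and $|e''|\le C$. Take $t=c_1N^{-s}$, with $c_1$ small. Then $f_{\pm t}\in\Sigma_s$ and $e(t)-e(-t)\ge\kappa t/2$. Finally, $e(\pm t)^2\le2\kappa\,MISE(f_{\pm t})$ by the Cauchy–Schwarz inequality. This proves (9). □

For $s\le2$, the bound has the exact order. The Shapley estimator with $m^{-1/(2s+d)}\le h\le m^{-1/(4+d)}$ has $MISE(f_0)=O(1/(mh^d))$ and maximal risk $O(h^{2s})$ over $\Sigma_s$, so it attains (9) up to a constant.

Now let $s<s'$, and consider a sequence of estimators covered by Theorem 5 that attains the minimax rate over $\Sigma_{s'}$. Since $f_0\in\Sigma_{s'}$, its maximal risk over $\Sigma_s$ is at least of order $m^{-2s/(2s'+d)}$. This exceeds the minimax rate by a power of $m$. No such sequence is rate optimal for two different degrees of smoothness.

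## 6 Final discussion

In dimension two or more, strategy-proofness, anonymity and translation equivariance lead to the kernel method, although none of them mentions a kernel or a bandwidth. With orthogonal equivariance as well, the Shapley estimators generate the whole class. The same axioms exclude the second stage of ordinary practice, since the bandwidth must be fixed before the observations are seen. Theorem 5 measures the cost.

Two questions remain open. Our results concern exact strategy-proofness, and they do not say how much an individual can gain against an adaptive estimator. Also, if only exact balls count as neighborhoods, nonlinear estimators exist, and for $d\ge2$ we do not know whether any of them can adapt to smoothness.
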